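# Learning misspecified energy-based models with contrastive divergence and surrogate losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) is a standard way to fit a probability model whose normalizing constant is unknown. However, its update is not the gradient of a loss, and its fixed points generally differ from maximum likelihood when the data lie outside the model. How much worse the learned model can be has remained open. We answer this question for exponential families by adapting the $\alpha$-descent condition and the surrogate losses of D'Orazio et al. (2025). Let $\mathrm{OPT}$ be the KL error of the best model, and suppose that a short sampler run started from the data multiplies the KL divergence to the current model by at most $\alpha^2<1$. We prove three results: (1) every CD fixed point has error at most $\mathrm{OPT}/(1-\alpha^2)$, and a Gibbs sampler attains this bound; (2) with $d$ features and $n$ samples, inexact descent on least-squares surrogates gives error $\big((1+\epsilon)\mathrm{OPT}+\tilde O(d/\epsilon n)\big)/(1-\alpha^2)$; and (3) every learner restricted to such short runs has worst-case error at least $(\mathrm{OPT}+d/7n)/(1-\alpha^2)$. We also obtain guarantees that need no mixing assumption.

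## 1 Introduction

Energy-based models specify a distribution up to a normalizing constant. The gradient of their likelihood contains an expectation under the model, which is usually too expensive to compute. Contrastive divergence (Hinton, 2002) replaces it with the endpoint of a short Markov chain started at a data point. This shortcut has a price. MacKay (2001) gave examples where CD misses the maximum likelihood solution. Carreira-Perpiñán and Hinton (2005) found that such bias is typical, although small in their experiments. To our knowledge, there has been no general bound on the likelihood that CD loses relative to the best model.

Since CD does not descend a loss (Sutskever and Tieleman, 2010), we study it as a variational inequality (VI). Consider densities
$$p_z(x)=\exp\big(\langle z,\phi(x)\rangle-A(z)\big),\qquad z\in\mathcal Z\subseteq\mathbb R^d,$$
with respect to a base measure $\nu$. The vector $z$ may be the output $g(\theta)$ of a nonlinear model, in which case $\mathcal Z$ is the closure of the range of $g$. A Markov kernel $K_z$ describes one whole sampler run. For a data distribution $p$, draw $X\sim p$ and $X'\sim K_z(X,\cdot)$, and set $v=\phi(X')-\phi(X)$. The fixed points of CD on $\mathcal Z$ solve the following problem:
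$$\text{find }\hat z\in\mathcal Z\text{ such that }\langle F(\hat z),u-\hat z\rangle\ge0\quad\forall u\in\mathcal Z,\qquad F(z)=\mathbb E[v].\tag{1}$$
We do not assume that $p$ belongs to the model. The question is how $L(\hat z)$ compares with $\mathrm{OPT}$, where
$$L(z)=\mathrm{KL}(p\|p_z),\qquad \mathrm{OPT}=\inf_{z\in\mathcal Z}L(z).$$

Our starting point is an idea of D'Orazio et al. (2025). They solve VIs through a sequence of regressions on model outputs, and ask each inner loop only to remove a fixed fraction of its initial suboptimality. We use this idea twice. First, the sampler is itself an inner loop: it descends $q\mapsto\mathrm{KL}(q\|p_z)$ from the starting point $p$. Second, we replace the CD step by a regression on log-density differences, which needs no normalizing constant. The resulting method is Algorithm 1.

> **Algorithm 1: CD with surrogate losses**
>
> **Input:** number of rounds $n$, initial parameters $\theta_1$, target shift $\eta>0$, accuracy $\beta\in[0,1)$, any optimizer.
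>
> **For** $t=1,\dots,n$:
> 1. Set $z_t=g(\theta_t)$. Draw a fresh $X_t\sim p$ and $X_t'\sim K_{z_t}(X_t,\cdot)$. Set $v_t=\phi(X_t')-\phi(X_t)$.
> 2. Set $\ell_t(z)=\frac12\sum_{s\le t}\big(\langle z,v_s\rangle-(\langle z_s,v_s\rangle-\eta)\big)^2$ and $\ell_t^*=\inf_{\mathcal Z}\ell_t$.
> 3. Starting from $\theta_t$, find $\theta_{t+1}$ with $\ell_t(g(\theta_{t+1}))-\ell_t^*\le\beta^2\big(\ell_t(z_t)-\ell_t^*\big)$.
>
> **Return** $z_\tau$, with $\tau$ uniform on $\{1,\dots,n\}$.

Our contributions are the following.

- **The exact worst-case bias of CD.** Under $\alpha$-descent of the sampler, CD has approximation factor $1/(1-\alpha^2)$, and this factor is attained. It does not depend on dimension or curvature.
- **Guarantees without mixing.** At every fixed point, the objective that originally motivated CD is at most $\mathrm{OPT}$. Consequently, a reversible chain trained with $k$ steps stays within KL divergence $\mathrm{OPT}$ of the data at all even times up to $2k$.
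- **Fast rates from surrogate losses.** Algorithm 1 has estimation error $\tilde O(d/n)$ for every $\beta<1$. The inexactness of the optimizer does not affect the approximation factor. A variant competes with any finite class of energies.
- **A lower bound for all short-run learners.** The factor $1/(1-\alpha^2)$ is unavoidable, both on $\mathrm{OPT}$ and on $d/n$.

## 2 Background and Related Work

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=\langle x,Vx\rangle$, and $\Pi$ for projection onto $\mathcal Z$. Distributions are identified with their densities with respect to $\nu$. The law of $X'$ is $pK_z$, and $\mathrm{TV}$ is total variation distance. The index $\tau$ is always uniform on $\{1,\dots,n\}$ and independent of everything else. All maps are assumed measurable.

**Contrastive divergence background.** Hinton (2002) motivated CD through the objective
$$\Delta(z)=\mathrm{KL}(p\|p_z)-\mathrm{KL}(pK_z\|p_z).\tag{2}$$
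It is nonnegative when $K_z$ leaves $p_z$ invariant. The operator $F$ is obtained by differentiating $\Delta$ while ignoring the dependence of $pK_z$ on $z$. It is therefore not evident that CD makes $\Delta$ small.

**Existing guarantees.** Bengio and Delalleau (2009) and Fischer and Igel (2011) bound the bias of an individual update. Jiang et al. (2018) prove consistency in exponential families, and Glaser et al. (2024) obtain the parametric rate. Both of the latter works assume $\mathrm{OPT}=0$. They also require a chain long enough for the curvature of the likelihood to dominate the bias. Domke (2015) allows arbitrary data, but lets the chain length grow with the desired accuracy.

One special case is better understood. With a single random-scan Gibbs update, CD follows the gradient of the pseudolikelihood (Hyvärinen, 2006). Koehler et al. (2023) control the KL error of that estimator through approximate tensorization of entropy. This is the closest predecessor of our bound, and it relies on having an objective to minimize.

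**Surrogate losses and relative descent.** D'Orazio et al. (2025) say that an inner loop achieves $\alpha$-descent if it multiplies its optimality gap by at most $\alpha^2$. The loss $q\mapsto\mathrm{KL}(q\|p_z)$ has minimum zero, so for a sampler their condition reads as follows.

**Definition 2.1 ($\alpha$-descent for a sampler).** For $\alpha\in[0,1)$, the sampler satisfies $\alpha$-descent at $z$ if
$$\mathrm{KL}(pK_z\|p_z)\le\alpha^2\,\mathrm{KL}(p\|p_z).$$
If no $z$ is specified, we require this at every $z\in\mathcal Z$.

The condition concerns only chains started from the data. If each of $k$ steps contracts KL divergence by a factor $1-\rho$, it holds with $\alpha^2=(1-\rho)^k$. The theorems of D'Orazio et al. need a strongly monotone operator and a sufficiently small $\alpha$. We assume neither, so a different analysis is required.

**Projected fixed points and online learning.** Our factor has the same form as the squared-error bound of Tsitsiklis and Van Roy (1999) for projected Bellman equations. Mou et al. (2023) prove lower bounds for linear projected equations by hiding a component of the solution in a large space, and we borrow that idea. Those results use a fixed Hilbert geometry, whereas our sampler and its invariant law change with $z$.

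Algorithm 1 is an inexact form of follow-the-approximate-leader (Hazan et al., 2007). The conversion of second-order regret into fast rates follows Gaillard et al. (2014) and Wintenberger (2017). Yair and Michaeli (2021) give a different supervised view of CD, as classification of the direction of time.

## 3 Analysis under $\alpha$-descent of the sampler

We use the following assumption throughout, except where stated. Proofs are in Appendix A.

**Assumption 3.1.** The set $\mathcal Z$ is compact and convex, with diameter at most $D>0$. The functions $A$ and $L$ are finite on $\mathcal Z$. For each $z\in\mathcal Z$, the kernel $K_z$ leaves $p_z$ invariant and $\mathbb E\|v\|^2\le G^2$, where $G>0$.

The next lemma takes the place of hidden monotonicity. The same three divergences control the mean and the fluctuations of a CD step.

**Lemma 3.2.** For $z,u\in\mathcal Z$, let $W=\langle v,z-u\rangle$, with $v$ sampled at $z$. Then
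$$\mathbb E[W]=\Delta(z)-L(u)+\mathrm{KL}(pK_z\|p_u),\tag{3}$$
$$\mathbb E\Big[\frac{W^2}{6+|W|}\Big]\le\Delta(z)+L(u)+\mathrm{KL}(pK_z\|p_u).\tag{4}$$

Identity (3) says that $F(z)$ is an approximate subgradient of $L$, with error $\mathrm{KL}(pK_z\|p_z)$. This is an instance of the familiar link between inexact maximization and inexact oracles (Devolder et al., 2014). Under $\alpha$-descent, the error is a fraction of the loss itself.

We state our upper bounds in terms of $\Delta$. The following proposition translates them into guarantees on the model.

**Proposition 3.3.** Fix $z\in\mathcal Z$.

(a) Under $\alpha$-descent at $z$, we have $L(z)\le\Delta(z)/(1-\alpha^2)$.

(b) If $K_z$ has norm at most $\lambda<1$ on the mean-zero functions of $L^2(p_z)$, then $\mathrm{TV}(p,p_z)^2\le\Delta(z)/(1-\lambda^2)$.

(c) If $K_z=P_z^k$ with $P_z$ reversible for $p_z$, then $\mathrm{KL}(p\|pP_z^{2j})\le\Delta(z)$ for all $0\le j\le k$.

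Parts (b) and (c) are forms of known entropy inequalities (Miclo, 1997; Li and Winter, 2018). Part (c) holds however slowly the chain mixes.

### 3.1 Fixed points and iterates of plain CD

**Theorem 3.4.** Every solution $\hat z$ of (1) satisfies $\Delta(\hat z)\le\mathrm{OPT}$. Under $\alpha$-descent at $\hat z$,
$$L(\hat z)\le\frac{\mathrm{OPT}}{1-\alpha^2}.$$
Moreover, from any $z_1\in\mathcal Z$, online CD with updates $z_{t+1}=\Pi\big(z_t-\frac{D}{G\sqrt n}v_t\big)$ satisfies
$$\mathbb E\,\Delta(z_\tau)\le\mathrm{OPT}+\frac{DG}{\sqrt n}.$$
Under $\alpha$-descent, $\mathbb E L(z_\tau)$ is at most this bound divided by $1-\alpha^2$.

Since $L$ is convex, the last statement also holds for the averaged iterate. The theorem does not require the iterates to converge or the fixed point to be unique.

Thus a fixed point loses at most $\frac{\alpha^2}{1-\alpha^2}\mathrm{OPT}$ in expected log-likelihood. The bias is small if either the sampler or the model class is good. On a finite sample space we may take $p$ to be the empirical distribution, which gives the same bound for the training likelihood under repeated sampling from a dataset.

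### 3.2 Tightness

**Proposition 3.5.** For every $\alpha\in[0,1)$ and every prescribed value of $\mathrm{OPT}\ge0$, there is a Gaussian model with the following properties. One sweep of a two-block Gibbs sampler satisfies $\alpha$-descent, and (1) has a unique solution, with $L(\hat z)=\mathrm{OPT}/(1-\alpha^2)$.

A spectral gap gives a total variation bound through Proposition 3.3(b). It cannot replace $\alpha$-descent in the KL bound.

**Proposition 3.6.** For every $R>0$, there is a three-state model whose reversible samplers all have $\lambda\le1/2$, for which $\mathrm{OPT}\le\log6$ but some solution of (1) has $L(\hat z)\ge R$.

## 4 A Least Squares Perspective

The quantity $\langle g(\theta),v_s\rangle$ is the difference of log-densities at $X_s'$ and $X_s$, and takes two evaluations of the model. Algorithm 1 regresses this difference on its old value minus $\eta$. At $\theta_t$, the gradient of the newest term is $\eta\,Dg(\theta_t)^\top v_t$, so ordinary CD is one gradient step on that term. Keeping the earlier terms and descending further gives a faster rate, under a moment condition.

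**Assumption 4.1.** For all $z,u\in\mathcal Z$, the variable $W$ of Lemma 3.2 satisfies $\mathbb E|W|^3\le B\,\mathbb E W^2$.

This holds whenever $|W|\le B$, and it also allows Gaussian features.

**Theorem 4.2.** Let Assumptions 3.1 and 4.1 hold. Fix $\epsilon\in(0,\frac12]$ and $\beta\in[0,1)$, and set $\eta=(6+B)/(2\epsilon)$. Then Algorithm 1 satisfies
$$\mathbb E\,\Delta(z_\tau)\le(1+4\epsilon)\,\mathrm{OPT}+\frac{1+\beta}{1-\beta}\cdot\frac{(6+B)\big(1+4d\log(1+nDG)\big)}{\epsilon n}.$$
Under $\alpha$-descent, $\mathbb E L(z_\tau)$ is at most this bound divided by $1-\alpha^2$.

No lower bound on the Fisher information is needed. If $z$ is optimized directly, each inner problem is convex least squares. For a general nonlinear $g$, the theorem assumes that step 3 succeeds and does not bound its cost.

### 4.1 Non-convex classes of energies

Let $\phi^1,\dots,\phi^M$ be arbitrary unnormalized log-densities, such as neural networks. Take them as features and let $\mathcal Z$ be the simplex. Its vertex $e_i$ is the $i$th candidate, and its other points are weighted products of the candidates. The multiplicative update of Gaillard et al. (2014) then gives a logarithmic dependence on $M$.

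**Theorem 4.3.** Let Assumption 3.1 hold, and suppose $|v^i-v^j|\le B$ almost surely for all $i,j$ and $z$. With $\epsilon,\eta$ as above, start from the uniform vector and set
$$z_{t+1}^i=z_t^i\Big(1+\frac{\langle v_t,z_t-e_i\rangle}{2\eta}\Big).$$
Then
$$\mathbb E\,\Delta(z_\tau)\le(1+4\epsilon)\min_iL(e_i)+\frac{2(6+B)\log M}{\epsilon n}.$$

### 4.2 Optimality among short-run learners

A *short-run learner* knows $\phi$, $\mathcal Z$ and $\alpha$. In each of $n$ rounds it chooses $z_t\in\mathcal Z$, adaptively and possibly at random. It then observes a fresh $X_t\sim p$ and $X_t'\sim K_{z_t}(X_t,\cdot)$. Finally it returns some $\hat z\in\mathcal Z$. It has no other access to $\nu$ or to the sampler.

All three methods above are of this kind. Some restriction is necessary, since a learner that can integrate against $\nu$ can compute the maximum likelihood estimator.

**Theorem 4.4.** Let $\alpha\in[0,1)$, $d\ge1$, $n\ge4d/(1-\alpha^2)$ and $0\le L_0\le(1-\alpha^2)/8$. Let $\mathcal Z$ be the unit ball of $\mathbb R^d$. There are a sample space and a feature map such that, for every short-run learner, some instance $(\nu,p,K)$ has $\mathrm{OPT}=L_0$ and
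$$\mathbb E\,L(\hat z)\ge\frac{1}{1-\alpha^2}\Big(\mathrm{OPT}+\frac{d}{7n}\Big).$$
The instance satisfies $\alpha$-descent and Assumptions 3.1 and 4.1, with $D=2$, $G^2=2d+4$ and $B=9$.

The approximation factor of plain CD is therefore exactly optimal in this access model. For fixed $B$, $\beta$ and $\epsilon$, the estimation term of Algorithm 1 is optimal up to a logarithm, including its dependence on $\alpha$.

## 5 Applications

### 5.1 Boltzmann machines

**Fully visible models.** Consider densities proportional to $\exp(\frac12x^\top Jx+h^\top x)$ on $\{\pm1\}^N$. If $0\preceq J\preceq(1-\kappa)\mathrm{Id}$, one Glauber update contracts the KL divergence to the model by a factor $1-\kappa/N$, from every initial law (Anari et al., 2022; Chen and Eldan, 2022).

Let $\mathcal Z$ consist of the pairs with $\|h\|_\infty\le1$ and $J$ symmetric, zero on the diagonal, and satisfying $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\kappa$. This set is convex. Adding a multiple of $\mathrm{Id}$ to $J$ does not change the model, so $sN$ updates give $\alpha^2\le e^{-\kappa s}$. With features $x_i$ and $x_ix_j$ for $i<j$, we may take $D=\sqrt{6N}$ and $G=2N$. For every data distribution, Theorem 3.4 gives
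$$\mathbb E\,L(z_\tau)\le\frac{\mathrm{OPT}+5N^{3/2}/\sqrt n}{1-e^{-\kappa s}}.$$
A single sweep already gives a factor independent of $N$. At arbitrary temperature, Proposition 3.3(c) still applies.

**Restricted Boltzmann machines.** These are exponential families on the joint space of visible and hidden units. Let $\hat z$ be a CD fixed point, and complete the data to a joint law $\tilde p$ using the posterior of $p_{\hat z}$. The CD update at $\hat z$ is the update (1) for data $\tilde p$. Both $\tilde p$ and the end of the chain use the same posterior, so their joint divergences to $p_{\hat z}$ equal the visible ones. Under $\alpha$-descent of the visible chain at $\hat z$, Theorem 3.4 bounds the visible KL error by $\inf_u\mathrm{KL}(\tilde p\|p_u)/(1-\alpha^2)$. Hence an exact EM step can reduce its own objective by a fraction of at most $\alpha^2$. This guarantee is local.

### 5.2 Unadjusted Langevin samplers

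Suppose each $p_z$ on $\mathbb R^N$ satisfies a log-Sobolev inequality with constant $\mu$, and $\nabla\log p_z$ is $H$-Lipschitz. Vempala and Wibisono (2019, Theorem 1) show that $k$ unadjusted Langevin steps of size $h\le\mu/(4H^2)$ satisfy
$$\mathrm{KL}(pK_z\|p_z)\le e^{-\mu hk}L(z)+8hNH^2/\mu.$$
These kernels do not leave $p_z$ invariant. However, (3) and the bound on $\mathbb E\Delta(z_\tau)$ in Theorem 3.4 need only that the left side is finite. Under the remaining parts of Assumption 3.1, plain CD therefore satisfies
$$\mathbb E\,L(z_\tau)\le\frac{\mathrm{OPT}+8hNH^2/\mu+DG/\sqrt n}{1-e^{-\mu hk}}.$$

## 6 Conclusion

Viewing the sampler as an inner loop with relative descent determines the worst-case bias of CD in exponential families. The approximation factor is $1/(1-\alpha^2)$, and no short-run learner improves on it. Applying relative descent to least-squares surrogates adds a nearly optimal statistical rate.

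Two questions remain. The first is whether the logarithm and the $\epsilon$ trade-off in Theorem 4.2 can be removed. The second concerns non-convex classes, where our global guarantee returns a product of candidates and takes time linear in their number.

## A Proofs

### A.1 The mean and fluctuations of a CD step

**Proof of Lemma 3.2.** Write $q=pK_z$. Data processing gives $\mathrm{KL}(q\|p_z)\le L(z)<\infty$. Define
$$a_1=\log\frac{p(X)}{p_z(X)}-\log\frac{q(X')}{p_z(X')},\qquad a_2=\log\frac{p(X)}{p_u(X)},\qquad a_3=\log\frac{q(X')}{p_u(X')}.$$
The normalizing constants cancel in
$$a_1-a_2+a_3=\log\frac{p_z(X')}{p_u(X')}-\log\frac{p_z(X)}{p_u(X)}=W.$$
The variables $a_1,a_2,W$ are integrable, and hence so is $a_3$. The means of $a_1,a_2,a_3$ are $\Delta(z)$, $L(u)$ and $\mathrm{KL}(q\|p_u)$. This proves (3).

Next, $\mathbb E e^{-a_i}\le1$ for each $i$. For $i=2,3$ this holds because $p_u$ integrates to one. For $i=1$ it is the integral fluctuation inequality (Seifert, 2005). Indeed, invariance gives
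$$\mathbb E e^{-a_1}\le\iint p_z(x)\,\frac{q(x')}{p_z(x')}\,K_z(x,dx')\,\nu(dx)=\int q\,d\nu=1.$$

Let $\omega(x)=x^2/(2+|x|)$. This function is even, and it is convex since $\omega''(x)=8/(2+|x|)^3$. It satisfies
$$\omega(x)\le e^{-x}-1+x.$$
For $x\le0$, the right side is at least $x^2/2$. For $x\ge0$, the inequality rearranges to $(2+x)e^{-x}\ge2-x$, which is $\tanh(x/2)\le x/2$. It follows that $\mathbb E\,\omega(a_i)\le\mathbb E a_i$.

Finally, convexity and evenness give
$$\frac{W^2}{6+|W|}=3\,\omega(W/3)\le\omega(a_1)+\omega(a_2)+\omega(a_3).$$
Taking expectations proves (4). ∎

**Proof of Proposition 3.3.** Part (a) is a rearrangement of Definition 2.1.

For (b), let $r=p/p_z$ and $s=(pK_z)/p_z$. The functions $\sqrt r$ and $\sqrt s$ have unit norm in $L^2(p_z)$. Denote their means by $m_r$ and $m_s$. Jensen's inequality and the norm assumption give
$$e^{-\Delta(z)/2}\le\mathbb E e^{-a_1/2}=\langle\sqrt r,K_z\sqrt s\rangle_{L^2(p_z)}\le m_rm_s+\lambda\sqrt{1-m_r^2}\sqrt{1-m_s^2}.$$
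By Cauchy–Schwarz, the square of the right side is at most $m_r^2+\lambda^2(1-m_r^2)$. Since $1-\Delta\le e^{-\Delta}$, we obtain
$$\Delta(z)\ge(1-\lambda^2)(1-m_r^2).$$
Another application of Cauchy–Schwarz, in $L^2(p_z)$, gives
$$\mathrm{TV}(p,p_z)^2\le\tfrac14\|\sqrt r-1\|^2\,\|\sqrt r+1\|^2=1-m_r^2.$$

For (c), set $S=P_z^j$. By reversibility, $pS$ and $pS^2$ have densities $Sr$ and $S^2r$ with respect to $p_z$. Jensen's inequality gives $\log S^2r\ge S\log Sr$. Therefore
$$\mathrm{KL}(p\|pS^2)=\mathbb E_p[\log r-\log S^2r]\le L(z)-\mathbb E_{pS}[\log Sr]=L(z)-\mathrm{KL}(pS\|p_z).$$
Since $j\le k$, data processing bounds the last expression by $\Delta(z)$. ∎

### A.2 Plain CD

**Proof of Theorem 3.4.** By (3),
$$\langle F(z),z-u\rangle\ge\Delta(z)-L(u)\qquad\text{for all }z,u\in\mathcal Z.\tag{5}$$
At a solution of (1), the left side is nonpositive. Taking the infimum over $u$ gives $\Delta(\hat z)\le\mathrm{OPT}$.

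For the iterates, put $h=D/(G\sqrt n)$. Projection is nonexpansive, so
$$2h\langle v_t,z_t-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2+h^2\|v_t\|^2.$$
Summing and taking expectations gives $\mathbb E\sum_t\langle F(z_t),z_t-u\rangle\le DG\sqrt n$. Now apply (5), divide by $n$, and take the infimum over $u$. The bounds on $L$ follow from Proposition 3.3(a). ∎

**Proof of Proposition 3.5.** We give the construction in any dimension, since it is reused below. Let $\gamma=\sqrt{1-\alpha^2}$, fix $w,b\in\mathbb R^d$, and put $z_*=w+\alpha b/\gamma$. On points $(x,y)\in\mathbb R^d\times\mathbb R^d$, take
$$\phi(x,y)=x,\qquad\nu=\mathcal N((-z_*,0),\mathrm{Id}),\qquad p=\mathcal N((0,b),\mathrm{Id}).$$
Let $\mathcal Z$ be a closed ball containing $w$ and $z_*$. With $m=z-z_*$, we have $p_z=\mathcal N((m,0),\mathrm{Id})$. Thus
$$L(z)=\tfrac12\|z-z_*\|^2+\tfrac12\|b\|^2,\qquad\mathrm{OPT}=\tfrac12\|b\|^2.\tag{6}$$

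Use the Gibbs sampler with blocks $x$ and $\alpha x+\gamma y$, updating $x$ first. One sweep returns
$$x'=m+\alpha^2(x-m)+\alpha\gamma y+\gamma\xi,\qquad y'=\xi',$$
where $\xi,\xi'$ are independent standard Gaussians. Under $p$, write $y=b+\zeta$ with $\zeta$ standard Gaussian. Then
$$x'=\alpha^2x+\gamma^2(z-w)+\gamma(\alpha\zeta+\xi).\tag{7}$$
The covariance of $x'$ is $(\alpha^4+\gamma^2(1+\alpha^2))\mathrm{Id}=\mathrm{Id}$, and its mean is $m+\alpha(\gamma b-\alpha m)$. By Cauchy–Schwarz,
$$\mathrm{KL}(pK_z\|p_z)=\tfrac{\alpha^2}{2}\|\gamma b-\alpha m\|^2\le\tfrac{\alpha^2}{2}\big(\|b\|^2+\|m\|^2\big)=\alpha^2L(z).$$

Equation (7) also gives $F(z)=\gamma^2(z-w)$, so $w$ is the unique solution of (1). By (6),
$$L(w)=(1+\alpha^2/\gamma^2)\,\mathrm{OPT}=\mathrm{OPT}/\gamma^2.\qquad∎$$

**Proof of Proposition 3.6.** On $\{1,2,3\}$, let $\nu=(1,4,1)$, $\phi=(1,1,0)$ and $\mathcal Z=[-R,0]$. Let the data be the point mass at state 1. With $c=3e^z/(1+3e^z)$, set
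$$K_z=\begin{pmatrix}0&1&0\\ \frac14&\frac34c&\frac34(1-c)\\0&c&1-c\end{pmatrix}.$$
This kernel is reversible for the model probabilities, which are proportional to $(e^z,4e^z,1)$. Its trace is $1-c/4$ and its determinant is $-(1-c)/4$. Its two nontrivial eigenvalues $x\in[-1,1]$ therefore satisfy $x^2=(1-c-cx)/4\le1/4$.

The chain always moves the data from state 1 to state 2, so $F\equiv0$ and every $z$ solves (1). Finally, $L(z)=\log(5+e^{-z})$. Hence $L(0)=\log6$ and $L(-R)\ge R$. ∎

### A.3 Surrogate losses

Fix $u\in\mathcal Z$ and write $W_t=\langle v_t,z_t-u\rangle$.

**Lemma A.1.** Let Assumptions 3.1 and 4.1 hold, with $\epsilon\in(0,\frac12]$ and $\eta=(6+B)/(2\epsilon)$. Suppose each $z_t$ is chosen before $(X_t,X_t')$ is drawn, and
$$\mathbb E\sum_{t=1}^n\Big(W_t-\frac{W_t^2}{2\eta}\Big)\le\eta R$$
for some $R\ge0$. Then $\mathbb E\Delta(z_\tau)\le(1+4\epsilon)L(u)+(6+B)R/(\epsilon n)$.

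*Proof.* For fixed $z$, Cauchy–Schwarz and Assumption 4.1 give
$$(\mathbb E W^2)^2\le\mathbb E\Big[\frac{W^2}{6+|W|}\Big]\,\mathbb E\big[W^2(6+|W|)\big]\le\mathbb E\Big[\frac{W^2}{6+|W|}\Big](6+B)\,\mathbb E W^2.$$
So $\mathbb E W^2/(2\eta)$ is at most $\epsilon$ times the right side of (4). Subtract this from (3) and drop the nonnegative term $(1-\epsilon)\mathrm{KL}(pK_z\|p_u)$. We obtain
$$\mathbb E\Big[W-\frac{W^2}{2\eta}\Big]\ge(1-\epsilon)\Delta(z)-(1+\epsilon)L(u).$$
Apply this conditionally on the past in each round, sum, and divide by $(1-\epsilon)n$. The claim follows from $\frac{1+\epsilon}{1-\epsilon}\le1+4\epsilon$ and $\frac{\eta}{1-\epsilon}\le\frac{6+B}{\epsilon}$. ∎

**Lemma A.2.** On every run of Algorithm 1,
$$\sum_{t=1}^n\Big(W_t-\frac{W_t^2}{2\eta}\Big)\le\eta\,\frac{1+\beta}{1-\beta}\Big[1+2d\log\Big(1+\frac{nD^2}{\eta^2d}\sum_{t=1}^n\|v_t\|^2\Big)\Big].$$

*Proof.* Set $\ell_0=0$ and $r_t=\eta^2/2+\ell_{t-1}^*-\ell_t^*$. Since $\ell_n(u)=\frac12\sum_t(\eta-W_t)^2$,
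$$\eta\sum_t\Big(W_t-\frac{W_t^2}{2\eta}\Big)=\frac{n\eta^2}{2}-\ell_n(u)\le\sum_tr_t.\tag{8}$$
Define
$$V_t=\frac{\eta^2}{nD^2}\mathrm{Id}+\sum_{i\le t}v_iv_i^\top,\qquad\sigma_t=\|v_t\|_{V_{t-1}^{-1}},\qquad s_t=\eta\Big(\min(1,\sigma_t)+\frac1{\sqrt n}\Big).$$
Let $\delta_t=\sqrt{2(\ell_t(z_{t+1})-\ell_t^*)}$, so that $\delta_0=0$. We claim that
$$2r_t\le s_t^2+2s_t\delta_{t-1}.\tag{9}$$

If $\sigma_t\ge1$, then $\ell_t^*\ge\ell_{t-1}^*$ gives $2r_t\le\eta^2\le s_t^2$.

Suppose instead that $\sigma_t<1$. Let $z^\circ$ minimize $\ell_{t-1}$ on $\mathcal Z$. First-order optimality on this convex set gives, for every $z\in\mathcal Z$,
$$\sum_{i<t}\langle z-z^\circ,v_i\rangle^2\le2\big(\ell_{t-1}(z)-\ell_{t-1}^*\big)=:\rho(z)^2,$$
where $\rho(z)\ge0$ and $\rho(z_t)=\delta_{t-1}$. The triangle inequality and $\|z-z_t\|\le D$ then give
$$\|z-z_t\|_{V_{t-1}}\le\rho(z)+\delta_{t-1}+\eta/\sqrt n.$$
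The newest term of $\ell_t(z)$ is at least $\eta^2/2+\eta\langle z-z_t,v_t\rangle$. Therefore
$$\begin{aligned}\ell_t(z)-\ell_{t-1}^*-\frac{\eta^2}2&\ge\frac{\rho(z)^2}2-\eta\sigma_t\Big(\rho(z)+\delta_{t-1}+\frac{\eta}{\sqrt n}\Big)\\&\ge-\frac{\eta^2\sigma_t^2}2-\eta\sigma_t\Big(\delta_{t-1}+\frac{\eta}{\sqrt n}\Big).\end{aligned}$$
Minimizing over $z$ proves (9).

Since $\ell_t(z_t)=\ell_{t-1}(z_t)+\eta^2/2$, step 3 of the algorithm and (9) imply
$$\delta_t^2\le\beta^2(\delta_{t-1}^2+2r_t)\le\beta^2(\delta_{t-1}+s_t)^2.$$
Taking Euclidean norms of the sequences indexed by $t=1,\dots,n$ gives $\|\delta\|\le\beta(\|\delta\|+\|s\|)$. Hence $\|\delta\|\le\frac{\beta}{1-\beta}\|s\|$. Summing (9),
$$\sum_tr_t\le\frac12\|s\|^2+\|s\|\|\delta\|\le\frac{1+\beta}{2(1-\beta)}\|s\|^2\le\eta^2\,\frac{1+\beta}{1-\beta}\Big(1+\sum_t\min(1,\sigma_t^2)\Big).$$

We finish with the elliptical potential argument (Abbasi-Yadkori et al., 2011). We have $\min(1,x)\le2\log(1+x)$ for $x\ge0$, and $\prod_t(1+\sigma_t^2)=\det V_n/\det V_0$. The arithmetic–geometric mean inequality bounds this ratio by $\big(1+\frac{nD^2}{\eta^2d}\sum_t\|v_t\|^2\big)^d$. Substituting into (8) proves the lemma. ∎

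**Proof of Theorem 4.2.** Take expectations in Lemma A.2. By Jensen's inequality and $\eta^2d\ge1$, the expected logarithm is at most $\log(1+n^2D^2G^2)\le2\log(1+nDG)$. Apply Lemma A.1 with
$$R=\frac{1+\beta}{1-\beta}\big(1+4d\log(1+nDG)\big),$$
and take the infimum over $u$. The bound on $L$ follows from Proposition 3.3(a). ∎

**Proof of Theorem 4.3.** For $z,u$ in the simplex we have $|\langle v,z-u\rangle|\le B$. So Assumption 4.1 holds, and $|W_t|/(2\eta)\le1/2$. The weights remain positive. They sum to one because $\sum_iz_t^i\langle v_t,z_t-e_i\rangle=0$.

Take $u=e_i$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\frac1{2\eta}\sum_t\Big(W_t-\frac{W_t^2}{2\eta}\Big)\le\sum_t\log\Big(1+\frac{W_t}{2\eta}\Big)=\log\frac{z_{n+1}^i}{z_1^i}\le\log M.$$
Apply Lemma A.1 with $R=2\log M$ and minimize over $i$. ∎

### A.4 The lower bound

**Proof of Theorem 4.4.** We start from the construction of Proposition 3.5. Put $\delta=1/(\gamma\sqrt n)$ and draw $w$ uniformly from $\{\pm\delta\}^d$. Independently, draw $b$ uniformly from $\{\pm b_0\}$, where $\|b_0\|^2=2L_0$.

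*The assumptions hold.* The conditions on $n$ and $L_0$ give $\|w\|\le1/2$ and $\|\alpha b/\gamma\|\le1/2$. Thus $w,z_*\in\mathcal Z$ and $\mathrm{OPT}=L_0$. By (7),
$$v\sim\mathcal N\big(\gamma^2(z-w),\,2\gamma^2\mathrm{Id}\big).$$
It follows that $\mathbb E\|v\|^2\le2d+4$ and that $W$ is Gaussian with $\mathbb E W^2\le24$. Every Gaussian variable satisfies $\mathbb E W^4\le3(\mathbb E W^2)^2$. Hence
$$\mathbb E|W|^3\le\sqrt{\mathbb E W^4\,\mathbb E W^2}\le\sqrt{72}\;\mathbb E W^2\le9\,\mathbb E W^2.$$

*Learners that see only the features.* Suppose first that the learner observes only $(x_t,x_t')$. By (7),
$$U_t:=z_t-\frac{x_t'-\alpha^2x_t}{\gamma^2}=w-\frac{\alpha\zeta_t+\xi_t}{\gamma}.$$
Given $w$, the $U_t$ are independent with law $\mathcal N(w,\sigma^2\mathrm{Id})$, where $\sigma^2=(1+\alpha^2)/\gamma^2$. This holds whatever queries are made. The output $\hat z$ is a function of the $U_t$, the $x_t$ and the learner's randomness. So $(\hat z,w)$ is independent of $b$, and (6) gives
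$$\mathbb E L(\hat z)=L_0+\tfrac12\mathbb E\|\hat z-w-\alpha b/\gamma\|^2=\frac{L_0}{\gamma^2}+\tfrac12\mathbb E\|\hat z-w\|^2.$$

Fix a coordinate $i$. Condition on the learner's randomness, on the $x_t$, and on the other coordinates of the $U_t$. The remaining observations have density $f_\pm$, that of $\mathcal N(\pm\delta\mathbf 1,\sigma^2\mathrm{Id}_n)$, according to the sign of $w^i$. Let $\Psi$ be the standard Gaussian distribution function. Since $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$ for every real $y$,
$$\mathbb E(\hat z^i-w^i)^2\ge\delta^2\int\min(f_+,f_-)=2\delta^2\,\Psi(-\delta\sqrt n/\sigma)\ge2\delta^2\Psi(-1)\ge0.3\,\delta^2.$$
Consequently,
$$\mathbb E L(\hat z)\ge\frac{L_0+0.15\,d/n}{\gamma^2}.\tag{10}$$

*Learners that see the whole sample.* We hide the coordinate $y$. Use the sample space $\mathbb R^d\times\mathbb N\times[0,1)^d$, with $\phi$ equal to the first coordinate. Fix an integer $S$ and shifts $c_1,\dots,c_S\in[0,1)^d$. Encode $(x,y)$ by drawing a uniform label $j\in\{1,\dots,S\}$ and returning
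$$\big(x,\;j,\;\Psi(y)+c_j\bmod1\big),$$
where $\Psi$ acts coordinatewise. Encode $\nu$ and $p$ in this way. The new sampler decodes its input, applies $K_z$, and encodes the result with a fresh label. The encoding is an injective function of $(x,y,j)$ and the label is independent, so all divergences and the law of $v$ are unchanged.

Now draw the shifts independently and uniformly. The $2n$ observed labels are distinct with probability at least $1-2n^2/S$. On this event each observation uses a fresh shift. Its last coordinate is then uniform and independent of the past, of $(w,b)$, and of the Gaussian variables.

A learner that sees only $(x_t,x_t')$ can therefore simulate the given learner by supplying independent uniform labels and last coordinates. The two can be coupled to return the same output whenever the labels are distinct. Since $0\le L\le3$ on $\mathcal Z$, the given learner satisfies (10) with its right side reduced by at most $6n^2/S$.

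Because $0.15>1/7$, a sufficiently large $S$ gives the claimed bound on average over $w$, $b$ and the shifts. It therefore holds for at least one instance. ∎
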